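\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Stability of Linear Pricing in Parallel Relay Networks with Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear pricing game in a symmetric parallel relay network, where $n$ relays with independent private types compete for the traffic of an inelastic source. For concave marginal costs which vary by a factor of at most $k$, Xiao and Yeh bounded the efficiency loss of the separating equilibrium by $\min\{n,k\}$. We show that for these networks the worst-case price of stability, measured in expected cost, is $\Theta(\min\{n,k,\log nk\})$. The improvement comes from equilibria in which an interval of types quotes one price and shares the traffic equally. The matching lower bounds hold for all equilibria, including mixed and asymmetric ones, and for every way of breaking ties on the basis of the bids.
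\end{abstract}

\section{Introduction}

A source which depends on selfish relays must pay them, and the simplest arrangement is for each relay to quote a price per unit of traffic. Since forwarding costs are convex, an efficient network spreads its traffic over many relays. A source facing linear prices, however, uses only the cheapest ones. Traffic is therefore spread only when several relays quote exactly the same price. The question is how often this can happen when no relay knows the costs of the others.

With complete information, such ties are well understood. In \cite{Dastidar}, Dastidar showed that price competition with convex costs supports a range of equilibria in which the firms share the market. In \cite{XiYeh}, Xi and Yeh showed that parallel relays always have an efficient equilibrium with a common linear price. They also showed that the worst equilibrium with nonlinear prices can lose a factor equal to the number of relays, and no more if marginal costs are concave.

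Price competition with private costs was studied in \cite{Hansen,Spulber} through separating equilibria, in which different types quote different prices. In \cite{AntonYao,ABL}, the authors found equilibria of split-award auctions in which different types pool at one price. There, a supplier bids separately for a share and for the whole award. Worst-case efficiency has been determined for the best equilibrium of the first-price auction \cite{JinLu} and for the worst equilibrium of first-price procurement \cite{PC}. In \cite{GNR}, the authors bound the loss of procurement rules which divide the work on purpose. In these last three models costs or values are linear, so that dividing the award brings no gain in efficiency.

The work closest to ours is that of Xiao and Yeh \cite{XY}. They consider $n$ relays with private types, convex costs and linear prices. In the symmetric case they derive a separating equilibrium, in which the best relay carries all the traffic. They show that its cost is at most $n$ times the optimum if marginal costs are concave, and at most $k$ times the optimum if marginal costs vary by a factor of at most $k$ \cite[Theorems 4 and 5]{XY}. We know of no better published guarantee for any equilibrium of this game. Their analysis takes all equilibrium prices to be strictly decreasing in the type, by analogy with first-price auctions \cite{Lebrun}. This can fail when ties are shared. A relay which undercuts a tie must carry the whole load, and with convex costs it may prefer not to.

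In this work, we determine up to constant factors how far the bound $\min\{n,k\}$ can be improved by the choice of equilibrium. We consider symmetric networks with an inelastic source and concave marginal costs, and compare expected costs. The worst-case loss at the best equilibrium is
\[
\Theta\big(\min\{n,\;k,\;\log nk\}\big).
\]
For example, if $k=n$, the separating equilibrium can lose a factor of order $n$, while the best equilibrium loses at most a factor of order $\log n$. For the upper bound, we construct an equilibrium with at most one pool of types whose loss is at most $2\ln(nk)+10$. We then prove two lower bounds. The first, of order $\min\{k,\log n\}$, arises because the source cannot distinguish between relays which tie. The second, of order $\min\{n,\log k\}$, arises because small information rents are amplified from one group of types to the next, until the best types refuse to tie at all.

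\section{Network Model}

\subsection{Traffic Allocation and Cost Function}

We use the symmetric, inelastic model of \cite{XY}. A source sends traffic to a destination through $n\ge2$ parallel relays. Its rate is normalized to $1$, so an allocation is a vector $(r_1,\dots,r_n)\ge0$ with $\sum_ir_i=1$.

Relay $i$ has a private type $\theta_i$. The types are independent, with a common distribution $F$ which has a positive density on $[\underline\theta,\overline\theta]$. A relay of type $\theta$ forwards traffic of rate $r$ at cost $C(\theta,r)$. The function $C$ is twice continuously differentiable, vanishes at $r=0$, and is strictly decreasing in $\theta$ for $r>0$. The marginal cost $c=\partial C/\partial r$ satisfies $c>0$, $\partial c/\partial r>0$ and $\partial c/\partial\theta\le0$. Unless stated otherwise, $c$ is \emph{concave} in $r$.

For $k>1$, we speak of an \emph{$(n,k)$-network} if
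\[
c(\underline\theta,1)\le k\,c(\overline\theta,0).
\]
We also use the ratio $D\triangleq C(\underline\theta,1)/C(\overline\theta,1)$, which lies between $1$ and $k$.

The average cost
\[
A(\theta,r)\triangleq \frac{C(\theta,r)}{r}=\int_0^1c(\theta,rt)\,dt
\]
is positive, strictly increasing and concave in $r$, and nonincreasing in $\theta$. Hence, for $0<\beta\le1$,
\begin{equation}\label{eq:avg}
C(\theta,r)\ge r\,A(\theta,\beta)\min\{1,r/\beta\}.
\end{equation}
In particular, $C(\theta,r)\ge r^2C(\theta,1)$.

\subsection{Socially Optimal Allocation}

The social cost of an allocation is $\sum_iC(\theta_i,r_i)$. Let $\OPT(\theta_1,\dots,\theta_n)$ be its minimum over all allocations, and let $V\triangleq\E[\OPT]$. Since $\sum_ir_i^2\ge1/n$, and every allocation costs between $c(\overline\theta,0)$ and $c(\underline\theta,1)$, we have
\begin{equation}\label{eq:old}
C(\max_i\theta_i,1)\le\min\{n,k\}\cdot\OPT .
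\end{equation}
These are the two bounds of \cite{XY}.

\subsection{Game Structure}

Each relay observes its type and bids a unit price $b_i\ge0$. Relays may randomize, independently of each other. The source minimizes its payment, so it uses only the lowest bidders. A \emph{tie-breaking rule} specifies how the traffic is divided among them. It may be any measurable function of the bid vector and of an independent random seed, and it may be designed with knowledge of $C$ and $F$. \emph{Equal sharing} gives the same rate to every lowest bidder.

Fix the rule and the strategies of the other relays. Let $X_i(b)$ be the random rate which relay $i$ receives if it bids $b$. Its expected profit at type $\theta$ is
\[
U_i(\theta,b)=\E\big[bX_i(b)-C(\theta,X_i(b))\big].
\]

\begin{definition}
A strategy profile is a (Bayesian Nash) equilibrium if, for each $i$, the bid $b_i$ almost surely maximizes $U_i(\theta_i,\cdot)$.
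\end{definition}

In the equilibria that we construct, every type bids optimally. We use the following standard single-crossing property.

\begin{lemma}\label{lem:sc}
Under any tie-breaking rule, if $b<b'$, then $X_i(b)\ge X_i(b')$, and $U_i(\theta,b)-U_i(\theta,b')$ is nondecreasing in $\theta$.
\end{lemma}

\begin{proof}
If $X_i(b')>0$, then all rivals bid at least $b'$, so $X_i(b)=1$. The extra cost of bidding $b$ is the integral of $c(\theta,\cdot)$ from $X_i(b')$ to $X_i(b)$, which is nonincreasing in $\theta$.
\end{proof}

We measure the best equilibrium by the price of stability \cite{ADKTWR}.

\begin{definition}
The price of stability of a network is the infimum of $\E[\sum_iC(\theta_i,r_i)]/V$ over all tie-breaking rules and all their equilibria. Its supremum over all $(n,k)$-networks is denoted by $\PoS(n,k)$.
\end{definition}

\section{Games with Equal Sharing of Ties}

In this section, the source uses equal sharing and all relays use the same price function, so we drop the index $i$. We relabel each type $\theta$ by $F(\theta)$, so that types are uniform on $[0,1]$. This preserves continuity and monotonicity in $\theta$, and we shall not differentiate $C$ with respect to $\theta$.

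\subsection{Pooling Equilibria}

After an integration by parts, the separating price function of \cite[Theorem 2]{XY} reads
\[
p_0(\theta)=\frac1{\theta^{n-1}}\int_0^\theta C(s,1)\,d(s^{n-1}),\quad p_0(0)=C(0,1).
\]
It is continuous and strictly decreasing. It gives type $\theta$ the profit $u(\theta)\triangleq\theta^{n-1}(p_0(\theta)-C(\theta,1))$, and
\begin{equation}\label{eq:u}
0\le u(\theta)\le\theta^{n-1}C(0,1).
\end{equation}

Now let $0\le y<w\le1$. Suppose that the types in $(y,w]$ quote a common price, lower types quote more, and higher types quote less. A relay quoting the common price receives a rate $X$ which is either $0$ or $1/j$, where
\[
\Pr\{X=1/j\}=\binom{n-1}{j-1}(w-y)^{j-1}y^{n-j}.
\]
Let $N$ be binomial with parameters $n$ and $1-y/w$, conditioned on being at least $1$. This is the number of relays in the pool, given that the pool wins. Then $\frac1j\Pr\{X=1/j\}=\alpha\Pr\{N=j\}$, where
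\[
\alpha\triangleq\E X=\frac{w^n-y^n}{n(w-y)}\ge y^{n-1}.
\]
If the common price is $\pi$, type $\theta$ therefore earns $\alpha(\pi-\E A(\theta,1/N))$ by quoting it. We choose the price which makes type $y$ indifferent between the pool and $p_0(y)$:
\begin{equation}\label{eq:pi}
\pi=\pi(y,w)\triangleq\frac{u(y)}{\alpha}+\E A(y,1/N).
\end{equation}
The amount by which type $w$ prefers the pool to undercutting it is
\begin{align}
\Delta(y,w)\triangleq{}&\alpha\big(\pi-\E A(w,1/N)\big)\notag\\
&-w^{n-1}\big(\pi-C(w,1)\big).\label{eq:delta}
\end{align}
The first term of \eqref{eq:delta} is at least $u(y)$, and hence is nonnegative.

\begin{theorem}\label{thm:pool}
The price function $p_0$ is a symmetric equilibrium. Moreover, suppose that $\Delta(y,w)=0$, or that $w=1$ and $\Delta(y,1)\ge0$. Let $p=p_0$ on $[0,y]$, let $p=\pi(y,w)$ on $(y,w]$, and for $\theta>w$ let
\[
p(\theta)=\frac{1}{\theta^{n-1}}\Big(w^{n-1}\pi+\int_w^\theta C(s,1)\,d(s^{n-1})\Big).
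\]
Then $p$ is a symmetric equilibrium under equal sharing. Concavity of $c$ is not needed for these statements.
\end{theorem}

\begin{proof}
We first check that the prices are ordered as assumed. Since $\alpha\ge y^{n-1}$, we have $u(y)/\alpha\le p_0(y)-C(y,1)$. Since $N\ge2$ with positive probability, $\E A(y,1/N)<C(y,1)$. Thus $\pi<p_0(y)$. If $w<1$, then $\Delta=0$ gives $\pi\ge C(w,1)$. For $\theta>w$ it follows that $p(\theta)>C(\theta,1)$, and so
\[
p'(\theta)=(n-1)\big(C(\theta,1)-p(\theta)\big)/\theta<0 .
\]
Hence $p$ is continuous and strictly decreasing on $[w,1]$.

Fix a type $\theta$, and let $g(s)=U(\theta,p(s))$ be its profit from imitating type $s$. On $[0,y]$ and on $(w,1]$ we have $g(s)=s^{n-1}(p(s)-C(\theta,1))$, so
\[
g'(s)=(n-1)s^{n-2}\big(C(s,1)-C(\theta,1)\big).
\]
This is nonnegative for $s<\theta$ and nonpositive for $s>\theta$. On $(y,w]$, the function $g$ is constant.

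The jump of $g$ at $y$ is $U(\theta,\pi)-U(\theta,p_0(y))$. It vanishes when $\theta=y$ by \eqref{eq:pi}, and is nondecreasing in $\theta$ by Lemma~\ref{lem:sc}. If $w<1$, the jump of $g$ at $w$ is
\begin{equation}\label{eq:jump}
w^{n-1}\big(\pi-C(\theta,1)\big)-U(\theta,\pi).
\end{equation}
For any $w\le 1$, the first term of \eqref{eq:jump} is $\lim_{b\uparrow\pi}U(\theta,b)$. So \eqref{eq:jump} is also nondecreasing in $\theta$, and it equals $-\Delta$ when $\theta=w$. Therefore $g$ is nondecreasing on $[0,\theta]$ and nonincreasing on $[\theta,1]$, and no imitation is profitable.

It remains to consider bids outside the range of $p$. A bid above $p(0)$ earns $0=g(0)$. A bid in $(\pi,p_0(y))$ attracts the same traffic as $p_0(y)$, at a lower price. If $w<1$, a bid below $p(1)$ attracts the same traffic as $p(1)$, at a lower price. If $w=1$, such a bid improves on $\pi$ by at most \eqref{eq:jump}, which is at most $-\Delta\le0$. Thus $p$ is an equilibrium. The same argument without the jumps applies to $p_0$.
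\end{proof}

For instance, take $y=0$ and $w=1$. Then $N=n$ and $\pi=nC(0,1/n)$, so all types can quote one price whenever $nC(0,1/n)\le C(1,1)$. For the power cost $(2^{r_sr}-1)/\theta$ of \cite{XY}, with source rate $r_s$ and with $\theta$ in its original scale, this condition reads
\[
\overline\theta/\underline\theta\le\frac{2^{r_s}-1}{n(2^{r_s/n}-1)}.
\]
Thus the characterization in \cite[Theorem 2]{XY} does not cover all equilibria when ties are shared.

In general, not all types can be pooled. However, any sufficiently cheap pool can be extended upward to an equilibrium pool.

\begin{lemma}\label{lem:close}
Let $0\le y<z\le1$ satisfy $\pi(y,z)\le C(z,1)$ and $n(1-y/z)\ge3$. Then some $w\in[z,1]$ satisfies the hypothesis of Theorem~\ref{thm:pool}, and $\pi(y,w)\le\frac32C(w,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:delta}, $\Delta(y,z)\ge0$. If $\Delta(y,1)\ge0$, take $w=1$. Otherwise, continuity gives a $w\in[z,1)$ with $\Delta(y,w)=0$. In both cases $w^{n-1}(\pi-C(w,1))\le\alpha\pi$. Since
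\[
\alpha\le \frac{w^{n-1}}{n(1-y/w)}\le \frac{w^{n-1}}3,
\]
we obtain $\pi-C(w,1)\le\pi/3$.
\end{proof}

\subsection{Efficiency Analysis}

Let $\phi(z)$ be the expected optimal cost given that the highest type is $z$. That is,
\[
\phi(z)\triangleq\E\,\OPT(z,z\xi_2,\dots,z\xi_n),
\]
where the $\xi_i$ are independent and uniform on $[0,1]$. The function $\phi$ is positive, continuous and nonincreasing, and $V=\int_0^1\phi(s)\,d(s^n)$. Put
\[
L\triangleq\ln(nD)+5.
\]

The next lemma says that wherever a single relay is too expensive, a cheap pool is available. Its harmonic sum is analogous to the one which compares a single posted price with total value \cite{GHW}. The additional difficulty here is that the pool price must cover the rent $u(y)$.

\begin{lemma}\label{lem:cheap}
If $0<z\le1$ and $C(z,1)\ge L\phi(z)$, then there is a $y\in[0,z)$ with $n(1-y/z)\ge3$ such that
\[
\pi(y,z)\le L\phi(z),\qquad y^nC(0,1)\le\tfrac1{21}z^nL\phi(z).
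\]
\end{lemma}

\begin{proof}
Write $\phi=\phi(z)$, $G=L\phi$ and $\tau=C(z,1)/G\ge1$. Note that $C(0,1)=DC(1,1)\le D\tau G$. Since $e^3/3<7$, there is a unique $M>3$ with
\[
e^M/M=7D\tau .
\]
For $0\le m\le n$, let $y_m=z(1-m/n)$. If $m\ge M$, then
\[
y_m^nC(0,1)\le z^ne^{-M}D\tau G\le z^nG/21 .
\]
It thus suffices to find $m\in[M,n]$ with $\pi(y_m,z)\le G$. Suppose that there is none. This includes the case $M>n$.

We first deduce that the average costs of the types $y_m$ are high. Let $m\in[M,n]$ and consider the pool $(y_m,z]$. By \eqref{eq:u},
\[
\frac{u(y_m)}{\alpha}\le D\tau G\,\frac{m(1-m/n)^{n-1}}{1-(1-m/n)^n}\le\delta(m)G,
\]
where $\delta(m)\triangleq3D\tau me^{-m}\le3/7$. Here we used $(1-m/n)^{n-1}\le e^{1-m}$ and $e/(1-e^{-3})<3$.

For integers $j\ge1$,
\[
\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}.
\]
For an unconditioned binomial variable with mean $m$, the two terms on the right have expectations at most $1/m$ and $3/m^2$. Both terms decrease in $j\ge0$, so conditioning on $j\ge1$ can only lower these expectations. Hence
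\[
\E[1/N]\le\beta(m)\triangleq\frac1m+\frac3{m^2}\le\frac2m<1 .
\]
By Jensen's inequality, $\E A(y_m,1/N)\le A(y_m,\beta(m))$. Since $\pi(y_m,z)>G$, equation \eqref{eq:pi} gives
\begin{equation}\label{eq:high}
A(y_m,\beta(m))\ge(1-\delta(m))G\ge G/2\ge2\phi .
\end{equation}

We now turn this into a lower bound on the optimal cost. Let
\[
\psi(\theta)=\max_{0\le r\le1}\big(2\phi r-C(\theta,r)\big)\ge0 .
\]
Then $\OPT\ge2\phi-\sum_i\psi(\theta_i)$. Taking expectations given that the highest type is $z$, we get
\begin{equation}\label{eq:dual}
\phi\le\psi(z)+\int_0^n\psi(y_m)\,dm .
\end{equation}
For every $\theta\le z$ we have $C(\theta,r)\ge\tau Gr^2$, so $\psi(\theta)\le\phi^2/(\tau G)$. For $m\in[M,n]$, inequalities \eqref{eq:avg} and \eqref{eq:high} show that $2\phi r-C(y_m,r)\le0$ when $r\ge\beta(m)$. Maximizing over the smaller rates, they give
\[
\psi(y_m)\le\frac{\phi^2\beta(m)}{(1-\delta(m))G}\le\frac{\phi^2}{G}\,\beta(m)\big(1+2\delta(m)\big).
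\]
Put $M'=\min\{M,n\}$. Multiplying \eqref{eq:dual} by $G/\phi^2$ yields
\begin{equation}\label{eq:L}
L\le\frac{1+M'}{\tau}+\int_{M'}^n\beta(m)\big(1+2\delta(m)\big)\,dm .
\end{equation}

Since $2\beta(m)\delta(m)\le12D\tau e^{-m}$, the integral is at most
\[
\ln\frac n{M'}+\frac3M+\frac{12}{7M}\le\ln\frac n{M'}+\frac53 .
\]
Since $x-\ln x$ increases for $x\ge1$, and $1+\ln\tau\le\tau$,
\begin{align*}
\frac{1+M'}\tau-\ln M'&\le\frac{1+M-\ln M}{\tau}\\
&=\frac{1+\ln(7D\tau)}\tau\le1+\ln(7D).
\end{align*}
The right side of \eqref{eq:L} is therefore at most $\ln(nD)+\ln7+8/3$, which is less than $L$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
In every symmetric network with concave marginal costs, the game with equal sharing has a symmetric pure equilibrium whose expected social cost is at most $(2\ln(nD)+10)V$.
\end{theorem}

\begin{proof}
If $C(s,1)<L\phi(s)$ for all $s\in(0,1]$, then the equilibrium $p_0$ has expected cost $\int_0^1C(s,1)\,d(s^n)\le LV$.

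Otherwise, let $z>0$ be the largest type with $C(z,1)\ge L\phi(z)$. Take $y$ from Lemma~\ref{lem:cheap}, then $w$ from Lemma~\ref{lem:close}, and consider the equilibrium of Theorem~\ref{thm:pool}. We have
\[
\pi(y,w)\le\tfrac32L\phi(w).
\]
If $w=z$, this follows from Lemma~\ref{lem:cheap}. If $w>z$, it follows from Lemma~\ref{lem:close} and the choice of $z$.

We divide the expected cost according to the highest type $s$. If $s>w$, one relay carries all the traffic, and $C(s,1)\le L\phi(s)$. This case contributes at most $L\int_w^1\phi(s)\,d(s^n)$.

If $y<s\le w$, the pool carries the traffic. By \eqref{eq:pi} and the monotonicity of $\phi$, this case contributes at most
\begin{align*}
(w^n-y^n)\,\E A(y,1/N)&\le w^n\pi(y,w)\\
&\le\tfrac32L\int_0^w\phi(s)\,d(s^n).
\end{align*}

Finally, the case $s\le y$ contributes at most
\[
y^nC(0,1)\le Lz^n\phi(z)/21\le LV/21 .
\]
The total is at most $(\frac32+\frac1{21})LV\le2LV$.
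\end{proof}

\section{Games with Arbitrary Tie-Breaking}

Theorem~\ref{thm:upper} uses one pool, symmetric pure strategies and equal sharing. One might hope to do better with many pools, with different roles for different relays, or with unequal shares. We now show that, in the worst case over $(n,k)$-networks, all of these together gain only a constant factor.

\subsection{Loss from Indistinguishable Relays}

The first bound does not use the equilibrium conditions.

\begin{theorem}\label{thm:info}
For all $n\ge2$ and $k>1$, there is an $(n,k)$-network in which every strategy profile, under every tie-breaking rule, has expected social cost at least
\[
\tfrac1{160}\min\{k,\ln(n+1)\}\cdot V .
\]
\end{theorem}

\begin{proof}
Let the types be uniform on $[0,1]$. Put $a(\theta)=1+n(1-\theta)$ and $h(x)=x/(1+x)$, and let
\[
c(\theta,r)=1+(k-1)\,h(a(\theta)r).
\]
This defines an $(n,k)$-network. Write $C(\theta,r)=r+(k-1)H(\theta,r)$. Since $h$ is concave and $\frac12\min\{x,1\}\le h(x)\le x$,
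\begin{equation}\label{eq:H}
\tfrac14r\min\{a(\theta)r,1\}\le H(\theta,r)\le\tfrac12a(\theta)r^2 .
\end{equation}

We first bound $V$. Let $S=\sum_i1/a(\theta_i)$. The allocation $r_i=1/(a(\theta_i)S)$ has $\sum_iH(\theta_i,r_i)\le1/(2S)$. Direct integration gives $\E S=\Lambda\triangleq\ln(n+1)>1$ and $\operatorname{Var}S\le n/(n+1)$. Also, $S\ge n/(n+1)$ always. The identity
\[
\frac1S=\frac2\Lambda-\frac S{\Lambda^2}+\frac{(S-\Lambda)^2}{\Lambda^2S}
\]
then gives $\E[1/S]\le1/\Lambda+1/\Lambda^2\le2/\Lambda$. Thus $V\le1+k/\Lambda$.

Now fix any strategy profile and tie-breaking rule. Let $b^*$ be a median of the lowest bid $P$, so that
\[
\Pr\{P<b^*\}\le\tfrac12\le\Pr\{P\le b^*\}.
\]
Since the bids are independent, $\sum_i\Pr\{b_i<b^*\}\le\ln2<1$. Since only lowest bidders carry traffic, $\sum_i\one\{b_i\le b^*\}r_i=\one\{P\le b^*\}$. With $t=1/20$ and $Z_i=tr_i-H(\theta_i,r_i)$, we obtain
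\begin{equation}\label{eq:median}
\E\sum_iH(\theta_i,r_i)\ge\frac t2-\sum_i\E\big[\one\{b_i\le b^*\}Z_i\big].
\end{equation}

By \eqref{eq:H}, $Z_i\le tr_i-r_i^2/4\le t^2$. Hence the events $\{b_i<b^*\}$ together contribute at most $t^2$ to the last sum.

Next, suppose that $s=\Pr\{b_i=b^*\}>0$, and condition on $b_i=b^*$. The rate $r_i$ is then a function of the other bids and the seed, so it is independent of $\theta_i$. With conditional probability at least $1/2$ we have $\theta_i\le1-s/2$, and hence $a(\theta_i)\ge ns/2$. Using \eqref{eq:H} and $t<1/8$,
\begin{align*}
\E[Z_i\mid b_i=b^*]&\le\max_{r\ge0}\Big(tr-\frac r8\min\Big\{\frac{nsr}2,1\Big\}\Big)\\
&\le\frac{4t^2}{ns}.
\end{align*}
So the events $\{b_i=b^*\}$ together contribute at most $4t^2$.

The right side of \eqref{eq:median} is therefore at least $t/2-5t^2=1/80$. The expected social cost is at least $1+(k-1)/80\ge k/80$. Dividing by $1+k/\Lambda$ gives the result.
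\end{proof}

\subsection{Loss from Information Rents}

The second bound is caused by incentives. A good relay can always bid high and wait for the event that all its rivals are bad. A pool must pay each member at least the value of this option. Since each member carries only a small share, the unit price of the pool must be much higher than that value. This high price in turn gives a more valuable option to still better types. Repeating the step over several levels of types raises prices so far that the best types undercut any tie.

\begin{theorem}\label{thm:rent}
For all $n\ge2$ and $k>1$, there is an $(n,k)$-network in which every equilibrium, under every tie-breaking rule, has expected social cost at least
\[
2^{-16}\min\{n,\ln k\}\cdot V .
\]
\end{theorem}

\begin{proof}
The construction and its analysis are given in the Appendix.
\end{proof}

\subsection{Efficiency Analysis}

We can now determine the order of the price of stability. The constants have not been optimized.

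\begin{theorem}\label{thm:main}
For symmetric networks with an inelastic source and concave marginal costs, and for all $n\ge2$ and $k>1$,
\begin{align*}
\PoS(n,k)&\le\min\{n,\;k,\;2\ln(nk)+10\},\\
\PoS(n,k)&\ge2^{-17}\min\{n,\;k,\;\ln(nk)\}.
\end{align*}
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:old} applied to $p_0$, and from Theorem~\ref{thm:upper} with $D\le k$. The lower bound follows from Theorems~\ref{thm:info} and~\ref{thm:rent}, because
\[
\min\{n,k,\ln(nk)\}\le\min\{k,\ln n\}+\min\{n,\ln k\}.\qedhere
\]
\end{proof}

The logarithmic guarantee involves a choice of equilibrium, an average over types, and concavity. The following examples show the role of each. In the first two, $C=r+ar^2$, where $a=-\theta$ is uniform on the stated interval.

First, averaging alone does not help the separating equilibrium. Let $a\in[(k-1)/4,(k-1)/2]$. Under $p_0$ the cost is at least $k/4$, while an equal split costs at most $1+k/(2n)$. The ratio of expected costs is thus at least $\min\{n,k\}/6$.

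Second, the bounds of \cite{XY} hold for each type vector, and in that sense the factor $n$ cannot be improved in order by any common price function $p$ under equal sharing. Let $a\in[n,n^3]$, so that $k=1+2n^3$. If $p$ is constant, then at $(n,n^3,\dots,n^3)$ the cost is at least $n(n-1)$, while $\OPT\le n+1$. If $p$ is not constant, there are values $a$ and $a'$ within a factor of $2$ such that $a$ quotes the lower price. At $(a,a',\dots,a')$ the cost is $1+a$, while $\OPT\le1+2a/n\le3a/n$. In both cases the ratio is at least $n/3$.

Third, without concavity the bound $k$ is tight up to a constant factor as soon as $k\ge3$ and $n\ge K\ln k$, where $K$ is an absolute constant. In the proof of Theorem~\ref{thm:info}, replace $a$ by $\tilde a(\theta)=\ln k+n(1-\theta)$. Replace $h$ by a smooth function $\tilde h<1$ with $\tilde h(0)=0$, $\tilde h'>0$, $\tilde h(\frac1{160})\le\frac1k$ and $\tilde h(\frac1{159})\ge\frac{159}{160}$. Then $\tilde a\ge a$ and $\tilde h\ge h-\frac1{160}$, so every strategy profile still has expected cost at least $1+(k-1)/160$. The sum $S=\sum_i1/\tilde a(\theta_i)$ has terms at most $1/\ln k$. Its mean is $\ln(1+n/\ln k)$, which is at least $320$ for a suitable $K$. The Chernoff bound gives $\Pr\{S<160\}\le e^{-40\ln k}\le1/k$. When $S\ge160$, the rates $1/(\tilde a(\theta_i)S)$ have marginal cost at most $2$, and in all cases $\OPT\le k$. Hence $V\le3$, and the price of stability is at least $k/480$.

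\section{Conclusion}

This work studied the best equilibrium of the linear pricing game in symmetric parallel relay networks with an inelastic source and concave marginal costs. We showed that relays with private types can tie in equilibrium, and that at most one pool of types suffices to keep the expected cost within a factor of $2\ln(nk)+10$ of the optimum. We then gave two families of networks which show that no equilibrium and no tie-breaking rule can improve on the order $\min\{n,k,\log nk\}$. In particular, a loss linear in the number of relays is unavoidable only when the range of marginal costs is exponential in that number. The sharp constants, and the corresponding questions for elastic sources and asymmetric networks, are not settled here.

\section{Appendix}

\emph{Proof of Theorem~\ref{thm:rent}:} Let $m=\frac14\min\{n,\ln k\}$. We must show that the ratio of expected costs is at least $2^{-14}m$. The ratio is always at least $1$, so we may assume that $m\ge2^{14}$.

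\smallskip\emph{Step 1: The network.} Let $J=1+\lceil\log_2\log_2m\rceil$, so that $2\log_2m\le2^J\le4\log_2m$. For $0\le j\le J$, put
\[
m_j=2^{-j}m,\qquad\omega_j=e^{-(m_0+\dots+m_{j-1})}\ge e^{-2m},
\]
with $\omega_0=1$. Since $m\ge2^{14}$, we have $4^J\le m$ and $e^{m_j}\ge m^3$ for all these $j$. Define
\[
a_0=\frac m{512},\quad a_j=\frac{4^{-j}m}{\omega_j}\ \ (0<j<J),\quad a_J=\frac1{\omega_J}.
\]
Then
\begin{equation}\label{eq:sep}
a_j\ge m^2a_{j-1}\qquad(1\le j\le J).
\end{equation}

We describe a type by $a=-\theta\in[a_0,2a_J]$, and call the interval $[a_j,2a_j]$ \emph{level $j$}. Let $\chi$ be a smooth nondecreasing function which equals $0$ on $[a_0,2a_{J-1}]$ and $a_J$ on level $J$. The cost of type $a$ is
\[
(1+\chi(a))\,r+ar^2 .
\]
The marginal cost is affine in $r$. It lies between $1$ and $1+5a_J\le6e^{2m}\le k$.

Let $\eta=1/(12na_J)$. With probability $\eta$, a relay is \emph{exceptional}, and its type is uniform on $[a_0,2a_J]$. This serves only to make the density positive. Otherwise, the relay draws a level in $\{0,\dots,J\}$ with $\Pr\{\text{level}\ge j\}=\omega_j^{1/n}$, and then a uniform type in that level. We obtain an $(n,k)$-network. Since $2m/n\le1/2$ and $n\eta\le1/12$,
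\begin{gather}
\Pr\{\text{a given relay has }a\ge a_J\}\ge\tfrac12,\label{eq:half}\\
\Pr\{\text{all relays have }a\ge a_j\}\ge\omega_j/2 .\label{eq:all}
\end{gather}

\smallskip\emph{Step 2: The optimal cost.} The term $r$ in the cost contributes $1$ under every allocation. The remaining cost is at most $3a_J$, so the event that some relay is exceptional contributes at most $3a_Jn\eta=1/4$.

Condition on the absence of exceptional relays, and split the traffic equally among the relays in the lowest level present. Let $j<J$. Given that all levels are at least $j$, the number $B$ of relays in level $j$ is binomial with mean $n(1-e^{-m_j/n})\ge m_j/2$. Hence
\[
\E\big[\one\{B\ge1\}/B\big]\le2\,\E[1/(B+1)]\le4/m_j .
\]
Level $j$ thus contributes at most $8a_j\omega_j/m_j$. This equals $1/64$ for $j=0$, and $8\cdot2^{-j}$ for $0<j<J$. Level $J$ contributes at most $3a_J\omega_J=3$. Altogether,
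\begin{equation}\label{eq:V}
V<13 .
\end{equation}

\smallskip\emph{Step 3: Two bounds on profits.} Fix a tie-breaking rule and an equilibrium. Subtract $1$ from all prices and $r$ from all costs, which changes no profit. A type $a$ in a level below $J$ now has cost $ar^2$. Let
\[
Q(b)=\Pr\{\text{all $n$ bids are at least }b\},
\]
and let $v_i(a)=\sup_bU_i(a,b)$. A sufficiently high bid never makes a loss, so $v_i\ge0$.

Let $a$ lie in a level below $J$. If $b>a$, a bid slightly below $b$ never makes a loss, and it wins all the traffic whenever the rivals bid at least $b$. Therefore
\begin{equation}\label{eq:low}
v_i(a)\ge(b-a)\,Q(b)\quad\text{for every }b,
\end{equation}
the case $b\le a$ being trivial.

Suppose in addition that $v_i(a)>0$ and that $b$ is a best response of this type. Then $b>0$ and $\E X_i(b)>0$. We claim that
\begin{equation}\label{eq:mono}
\text{no type $a'>a$ of relay $i$ has a best response $b'<b$.}
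\end{equation}
Otherwise, adding the two best-response inequalities gives
\begin{multline*}
\chi(a')\,\E[X_i(b')-X_i(b)]\\
+(a'-a)\,\E[X_i(b')^2-X_i(b)^2]\le0 .
\end{multline*}
By Lemma~\ref{lem:sc}, this forces $X_i(b')=X_i(b)$ almost surely. Type $a'$ then earns strictly more at $b$ than at $b'$, which proves the claim.

By \eqref{eq:mono} and \eqref{eq:half}, relay $i$ bids at least $b$ with probability at least $1/2$. By independence, the probability that all its rivals bid at least $b$ is at most $2Q(b)$. The bid $b$ receives traffic only on this event, and $br-ar^2\le b^2/(4a)$ for all $r$. Hence
\begin{equation}\label{eq:up}
v_i(a)\le\frac{b^2Q(b)}{2a}.
\end{equation}

\smallskip\emph{Step 4: Amplification of the rent.} We show that
\begin{equation}\label{eq:R}
\sup_b\,bQ(b)\ge m/64 .
\end{equation}
Suppose not. Put $q_J=a_J$. For $1\le j<J$, let $q_j$ be the infimum of all prices which are a best response for some relay at some type in level $j$. Let $R_j=q_jQ(q_j)$, so that $R_j<m/64$. We prove by downward induction on $j=J,\dots,1$ that
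\begin{equation}\label{eq:ind}
q_j\ge4a_{j-1},\qquad R_j\ge\tfrac18\,4^{-j}\,m^{1-2^{j-J}} .
\end{equation}

A type in level $J$ which bids below $a_J$ makes a loss whenever it receives traffic. Since $v_i\ge0$, almost surely no such type carries traffic at a price below $a_J$. By \eqref{eq:all}, $Q(a_J)\ge\omega_J/2$, and so $R_J\ge1/2$. Together with \eqref{eq:sep}, this proves \eqref{eq:ind} for $j=J$.

Now let $1\le j<J$, and assume \eqref{eq:ind} for $j+1$. Every type $a$ in level $j$ has $a\le q_{j+1}/2$. By \eqref{eq:low}, $v_i(a)\ge R_{j+1}/2>0$ for every $i$. By \eqref{eq:up}, each best response $b$ of such a type is positive and satisfies
\[
b^2Q(q_j)\ge b^2Q(b)\ge a_jR_{j+1}.
\]
Taking the infimum over these $b$ gives $q_j>0$ and
\begin{equation}\label{eq:key}
q_jR_j\ge a_jR_{j+1}.
\end{equation}
By the definition of $q_j$ and by \eqref{eq:mono}, almost surely every relay with $a\ge a_j$ bids at least $q_j$. So $Q(q_j)\ge\omega_j/2$ by \eqref{eq:all}. Multiplying \eqref{eq:key} by $Q(q_j)$, we find
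\[
R_j^2\ge\tfrac12\,4^{-j}m\,R_{j+1}\ge\tfrac1{64}\,16^{-j}\,m^{2-2^{j+1-J}} .
\]
This is the second inequality of \eqref{eq:ind}. For the first, we use \eqref{eq:key} and \eqref{eq:sep} with $R_{j+1}\ge4^{-J}/8$ and $R_j<m/64$:
\[
q_j\ge m^2a_{j-1}\cdot\frac{4^{-J}}8\cdot\frac{64}m=8m\,4^{-J}a_{j-1}\ge4a_{j-1}.
\]

This completes the induction. Since $2^{J-1}\ge\log_2m$, we have $m^{2^{1-J}}\le2$, and \eqref{eq:ind} gives $R_1\ge m/64$. This contradiction proves \eqref{eq:R}.

\smallskip\emph{Step 5: The best types never share.} Let $a$ be in level $0$, so that $a\le m/256$. By \eqref{eq:low} and \eqref{eq:R},
\[
v_i(a)\ge m/64-a>2a .
\]
Any best response $b$ satisfies $b\ge v_i(a)>2a$, so $br-ar^2$ is strictly increasing on $[0,1]$. Let $Y$ be the indicator of the event that all rivals bid at least $b$. Then $X_i(b)\le Y$, and $X_i(b-\epsilon)\to Y$ as $\epsilon\downarrow0$. Optimality of $b$ therefore requires $X_i(b)=Y$ almost surely. Thus, almost surely, a relay in level $0$ which is a lowest bidder carries all the traffic.

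\smallskip\emph{Step 6: The equilibrium cost.} The expected number of non-exceptional relays in levels below $J$ is at most $n(1-\omega_J^{1/n})\le2m$. By Markov's inequality, with probability at least $1-\frac1{12}-\frac14>\frac12$, no relay is exceptional and at most $8m$ relays lie in levels below $J$. Consider this event.

If a relay in level $0$ is a lowest bidder, the cost is at least $a_0$ by Step 5. Otherwise, at least half of the traffic is carried either by level $J$ or by levels $1,\dots,J-1$. The cost is at least $a_J/2$ in the first case, and at least $a_1(1/2)^2/(8m)$ in the second. By \eqref{eq:sep}, both quantities exceed $a_0$.

The expected social cost is therefore at least $a_0/2=m/1024$. By \eqref{eq:V}, this is at least $2^{-14}mV$. \hfill$\square$

\end{document}
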